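# Best-Response Traps in Contribution Games with Atomic Endowments and Public Contention-Aversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a resource contribution game, the players put resources into a common pool, from which each hopes to take a goal bundle. Troquard showed that when endowments are atomic and the players are public contention-averse, a pure Nash equilibrium always exists, although best responses may cycle. We ask whether the players of these games can always get out of a cycle.

With arbitrary profitable deviations they can: from every profile, $n$ players can reach an equilibrium in at most $n^2+3n$ moves. With best responses, the answer depends on the goals. Say that two goals *cross* when each exceeds the other on at least two resource types. If no two players who own resources have crossing goals, a best-response path leads from every profile to an equilibrium. Conversely, any two crossing goals belong to the only two owners in some game where best responses cycle forever, whatever the order of play. Hence best responses can always reach an equilibrium with at most three resource types, and cannot always do so with four.

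When the number of resource types is unbounded, deciding whether best responses can reach an equilibrium is PSPACE-complete, even if only two players own anything.

## 1 Introduction

People who share a pool of resources seldom fix their contributions once and for all. They look at what the others have provided, and they adjust. An equilibrium describes their behaviour only if such adjustments can lead to it.

Resource contribution games [10] model these situations. We study the games in which endowments are bags of atomic resources (RCGBARs) and the players are public contention-averse. A player then wants his goal to be available, and he wants the pool to be large enough to serve together all the players whose goals are available. Subject to this, he contributes as little as he can.

Troquard [10, Theorem 5] proves that best responses lead from the empty profile to a Nash equilibrium. He conjectured that these games have a generalized ordinal potential, so that the starting profile would not matter. The revised version of [10] refutes the conjecture with a cycle of seven moves.

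**Cycles and traps.** A cycle shows that one order of play fails. Another order may succeed. If a successful order exists from every profile, then players who move in random order reach an equilibrium with probability one. The more serious obstacle is a *trap*: a set of profiles that contains no equilibrium and that no best response leaves. We ask whether traps exist, and what causes them.

**Example 1.** Ada and Ben lay a buffet. Each owns three apples ($A$), three buns ($B$), three cheeses ($C$) and three dates ($D$). Ada wants $A+C$ and Ben wants $B+D$. Eight guests bring nothing. Each of the plates
$$A+3B+C,\qquad B+3C+D,\qquad C+3D+A,\qquad D+3A+B$$
is wanted by two guests. If Ada and Ben put out exactly their own goals, no guest's plate is available, and the profile is an equilibrium.

Suppose instead that Ben has put out $3A+3B$. Ada needs a cheese. Adding one makes the first plate available, so the table must hold $3A+6B+3C$ to avoid contention. Her best response is $3B+3C$. By symmetry, Ben answers $3C+3D$, Ada answers $3D+3A$, and Ben is back at $3A+3B$. At each stage only one player wants to move, so the cycle is a trap.

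**The role of the goals.** In Example 1, Ada wants more than Ben of two resources, and Ben wants more than Ada of two others. We show that every game with a trap has two owners of resources whose goals are related in this way. We also show that every such pair of goals produces a trap, given suitable endowments and guests.

**Outline.** Section 2 recalls the model and describes best responses. Section 3 shows that arbitrary profitable deviations can always reach an equilibrium quickly. Section 4 contains our main result, the characterization of the goals that allow traps, and derives the threshold between three and four resource types. Section 5 shows that detecting traps is PSPACE-complete when the number of resource types is unbounded. Section 6 summarizes the results and discusses related work.

## 2 Preliminaries

### 2.1 Vector notations

Let $Res$ be a finite set of resource types. Since all endowments are atomic, we write bundles and bags as vectors in $\mathbb N^{Res}$, and we identify a resource type with its unit vector. The order $\le$, the maximum $\vee$ and the minimum $\wedge$ are coordinatewise. The sum of the entries of $x$ is $|x|$. A resource $r$ is *absent* from $x$ when $x(r)=0$.

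### 2.2 Games, contention, and preferences

Throughout the paper, "game" means an RCGBAR with public contention-averse preferences, in the sense of [10].

**Definition 1.** A *game* $G$ consists of a set $N$ of $n$ players and, for each $i\in N$, a goal $\gamma_i\in\mathbb N^{Res}$ and an endowment $\epsilon_i\in\mathbb N^{Res}$. A *profile* $P$ assigns a choice $0\le P_i\le\epsilon_i$ to each player. Its *outcome* is $\mathsf{out}(P)=\sum_i P_i$.

Player $i$ is *endowed* if $\epsilon_i\ne0$, and is a *dummy* otherwise. He is a *contributor* in $P$ if $P_i\neq0$. As in [10], multisets are listed element by element, so the size of the game is $\|G\|=n+|Res|+\sum_i(|\gamma_i|+|\epsilon_i|)$.

For a vector $y$, let
$$\mathsf{sat}(y)=\{i\in N\mid \gamma_i\le y\},\qquad \mathsf{dem}(y)=\sum_{i\in \mathsf{sat}(y)}\gamma_i .$$
Both maps are monotone. We say that $y$ *satisfies* the players in $\mathsf{sat}(y)$; they are called potentially satisfied in [10]. The vector $y$ is *safe* if $\mathsf{dem}(y)\le y$. A profile is contentious when its outcome is not safe.

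**Definition 2.** A profile is *good* for player $i$ if its outcome is safe and satisfies $i$. Player $i$ *strictly prefers* $Q$ to $P$ if either

1. $Q$ is good for him and $P$ is not; or
2. both or neither are good for him, $Q_i\le P_i$, and $Q_i\ne P_i$.

A *profitable deviation* is a change of one player's choice that leads to a profile he strictly prefers. A *Nash equilibrium* is a profile without profitable deviations.

### 2.3 Best responses

The next two lemmas recast the deficit-covering procedure of [10, Algorithm 1 and Lemma 3] as a closure operator. For $T\subseteq N$, let $\Gamma_T=\bigvee_{i\in T}\gamma_i$.

**Lemma 1.** *For every vector $x$ and every $T\subseteq N$, there is a least safe vector $y\ge x$ that satisfies all the players of $T$. We denote it by $\mathsf{cl}_T(x)$. It is monotone in $x$ and $T$, it is computable in polynomial time, and*
$$y=x\vee \mathsf{dem}(y).\tag{1}$$

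*Proof.* Let $z_0=x\vee\Gamma_T$ and $z_{k+1}=z_0\vee \mathsf{dem}(z_k)$. This sequence is non-decreasing. It is stationary once $\mathsf{sat}(z_k)$ stops growing, hence after at most $n+1$ steps. Its limit $y=z_0\vee \mathsf{dem}(y)$ is safe. By induction, every safe vector above $z_0$ is above every $z_k$. So $y$ is the least such vector, and monotonicity follows. Finally, $T\subseteq \mathsf{sat}(y)$ gives $\Gamma_T\le \mathsf{dem}(y)$, hence (1). ∎

We write $\mathsf{cl}_i$ for $\mathsf{cl}_{\{i\}}$.

**Lemma 2.** *Let $x=\mathsf{out}(P)-P_i$, and define*
$$\beta_i(P)=\begin{cases}\mathsf{cl}_i(x)-x&\text{if }\mathsf{cl}_i(x)-x\le\epsilon_i,\\ 0&\text{otherwise.}\end{cases}$$
*Given the other players' choices, player $i$ strictly prefers $\beta_i(P)$ to each of his other choices.*

*Proof.* Every choice that makes the profile good for $i$ is at least $\mathsf{cl}_i(x)-x$. In the first case, $\beta_i(P)$ is therefore the least such choice. In the second case there is no such choice, and $0$ is the least choice of all. ∎

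We call $\beta_i(P)$ the *best response* of $i$, and we call it *successful* in the first case. Player $i$ is *content* in $P$ if
$$\mathsf{cl}_i(\mathsf{out}(P)-P_i)=\mathsf{out}(P),$$
that is, if he is playing a successful best response. The following is immediate.

**Fact 1.** *A non-zero best response is successful. If $P$ is good for $i$, then $\beta_i(P)$ is successful and $\beta_i(P)\le P_i$.*

### 2.4 Paths, cycles, and traps

An *improvement path* is a sequence of profiles, each obtained from the previous one by a profitable deviation, or *move*. It is a *best-response path* if every move is to a best response. A *cycle* is a path with at least one move that returns to its first profile.

**Definition 3** ([2, 5, 11]). A game is *weakly acyclic* if, from every profile, some improvement path leads to a Nash equilibrium. It is *weakly acyclic under best responses* if a best-response path can always be used.

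A *trap* is a non-empty set of profiles that contains no Nash equilibrium and that no best-response move leaves. A game is weakly acyclic under best responses iff it has no trap. Since games are finite, this is also the condition under which best responses by players drawn independently and uniformly reach an equilibrium with probability one from every profile.

## 3 Convergence of profitable deviations

In this section, we show that every game is weakly acyclic. We first note that improvement cycles occur in games even smaller than the counterexample of [10].

**Proposition 1.** *Some game with two players and one resource type has an improvement cycle.*

*Proof.* Let $\gamma_1=A$, $\gamma_2=3A$ and $\epsilon_1=\epsilon_2=2A$. Consider
$$(0,0)\to(2A,0)\to(2A,2A)\to(0,2A)\to(0,0).$$
Each of the first two moves makes the profile good for the mover. In the third, player 1 contributes less and the profile stays good for him. In the fourth, player 2 withdraws from a profile that is not good for him. ∎

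Our positive results rest on the next lemma. It says that a content player remains content when the others enlarge the pool by just what is needed to serve more players.

**Lemma 3.** *Let $p\le y$ and $\mathsf{cl}_i(y-p)=y$. Let $T\subseteq N$ and $Y=\mathsf{cl}_T(y)$. Then $\mathsf{cl}_i(Y-p)=Y$.*

*Proof.* Let $z=\mathsf{cl}_i(Y-p)$. Since $Y$ is safe and satisfies $i$, we have $z\le Y$. By monotonicity, $z\ge y$. We show that $z$ satisfies every player in $\mathsf{sat}(Y)$.

If $p(r)=0$, then $z(r)=Y(r)$. If $p(r)>0$, then (1) gives $y(r)=\mathsf{dem}(y)(r)$. As $Y=y\vee \mathsf{dem}(Y)$, we then also have $Y(r)=\mathsf{dem}(Y)(r)$. Therefore
$$z(r)\ \ge\ Y(r)-p(r)\ \ge\ Y(r)-y(r)\ =\sum_{j\in \mathsf{sat}(Y)\setminus \mathsf{sat}(y)}\gamma_j(r).$$
In both cases, $z(r)\ge\gamma_j(r)$ for every $j\in \mathsf{sat}(Y)\setminus \mathsf{sat}(y)$. The players in $\mathsf{sat}(y)$ are satisfied because $z\ge y$.

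Since $z$ is safe, we conclude that $z\ge y\vee \mathsf{dem}(Y)=Y$. ∎

Call a profile *settled* when all its contributors are content. The empty profile is settled, so the following lemma extends [10, Theorem 5].

**Lemma 4.** *Every best-response path from a settled profile has at most $n$ moves.*

*Proof.* In a settled profile with outcome $y$, only a non-contributor $j$ can move. His new choice is non-zero, so he becomes content and the outcome becomes $\mathsf{cl}_j(y)$. By Lemma 3, the other contributors remain content. The new profile is thus settled, and it has one more contributor. ∎

It therefore suffices to reach a settled profile. Algorithm 1 does so using only moves that remove resources.

**Algorithm 1.** *Reaching an equilibrium from $P$ by profitable deviations.*

```
1  while some contributor is not content:
2      let i be any such contributor
3      if P is good for i:  P_i := β_i(P)
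4      else:                P_i := 0
5  while P_i ≠ β_i(P) for some player i:
6      P_i := β_i(P)
```

**Theorem 1.** *Every game is weakly acyclic. From any profile, and however its choices are resolved, Algorithm 1 reaches a Nash equilibrium after at most $n^2+3n$ profitable deviations.*

*Proof.* Every assignment is a profitable deviation. In the first loop the choices only decrease, by Fact 1. So line 4 is executed at most $n$ times, and the set $S=\mathsf{sat}(\mathsf{out}(P))$ never grows. At most $n$ moves change $S$.

It remains to count the executions of line 3 that leave $S$ unchanged. For these moves $S$ is non-empty, so it takes at most $n$ values. Fix one value, and let $d=\sum_{j\in S}\gamma_j$. After such a move by player $i$, equation (1) gives $\mathsf{out}(P)(r)=d(r)$ whenever $P_i(r)>0$. A second such move by $i$, with the same $S$, would bring some entry of the outcome below $d$. The outcome would be unsafe, contradicting Fact 1. Hence there are at most $n^2$ of these moves.

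The first loop ends in a settled profile. By Lemma 4, the second loop makes at most $n$ moves. By Lemma 2, it ends in an equilibrium. ∎

**Example 1 (continued).** Let Ada play $3B+3C$ and Ben play $3A+3B$. There is no date on the table, so Ben withdraws everything. Now there is no apple, and Ada withdraws too. Ada then contributes $A+C$, and Ben contributes $B+D$. They have left the trap by making two profitable deviations that were not best responses.

## 4 Convergence of best responses

We now allow best responses only. A move can then add some resources while removing others, so the outcome is not monotone. We use instead the vector $\mathsf{cl}_T(\mathsf{out}(P))$, which we call the *$T$-ceiling* of $P$.

**Lemma 5.** *Consider a best-response path on which only players of $T$ move, and let $Q$ be its last profile.*

1. *The $T$-ceiling is non-increasing along the path.*
2. *Suppose that the $T$-ceiling is constant and that $Q$ is good for all the players of $T$. If $i\in T$ is content in some profile of the path where his choice is $Q_i$, then he is content in $Q$.*

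*Proof.* Let $i\in T$ move from $P$ to $P'$. Whether or not his best response is successful,
$$\mathsf{out}(P')\le\mathsf{cl}_i(\mathsf{out}(P)-P_i)\le\mathsf{cl}_T(\mathsf{out}(P)).$$
The last vector is safe and satisfies $T$, so it is at least $\mathsf{cl}_T(\mathsf{out}(P'))$. This proves item 1.

For item 2, let $y$ be the outcome of the profile in which $i$ is content. Then $\mathsf{out}(Q)=\mathsf{cl}_T(\mathsf{out}(Q))=\mathsf{cl}_T(y)$, and Lemma 3 applies with $p=Q_i$. ∎

**Corollary 1.** *No profile of a best-response cycle is good for all the players who move in the cycle.*

*Proof.* Let $T$ be the set of these players, and suppose that $Q$ is such a profile. Read the cycle as a path from $Q$ to $Q$. The $T$-ceiling is constant along it, by Lemma 5.1.

Let $i\in T$. If $Q_i=0$, then $i$ is content in $Q$ by Fact 1. Otherwise he was content just after his last move, so he is content in $Q$ by Lemma 5.2. Thus no player of $T$ can move from $Q$, a contradiction. ∎

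### 4.1 Nested goals

**Proposition 2.** *If the goals of the endowed players are totally ordered by $\le$, there is no best-response cycle. In particular, there is none when $|Res|=1$.*

*Proof.* Suppose there is a cycle, and take a mover whose goal is greatest among the movers. Some move of his is to a non-zero choice. The resulting outcome is safe and satisfies all the movers, contradicting Corollary 1. ∎

With two resource types, best-response cycles exist. The counterexample of [10] has goals $(A+B,\,2A,\,2B)$ and endowments $(A+B,\,2A,\,B)$. By Lemma 2, all its moves are best responses:
$$(B,0,0)\to(B,0,B)\to(A,0,B)\to(A,2A,B)\to(A,2A,0)\to(A,A,0)\to(B,A,0)\to(B,0,0).$$

### 4.2 Non-crossing goals

**Definition 4.** Two goals *cross* if each is strictly greater than the other on at least two resource types.

For a non-empty $T\subseteq N$ and $i\in T$, let $\mathsf{top}(i)=\{r\mid\gamma_i(r)=\Gamma_T(r)\}$. A *leader* of $T$ is a player $h\in T$ for whom this set has maximum cardinality.

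**Lemma 6.** *If no two players of $T$ have crossing goals and $h$ is a leader of $T$, then $\mathsf{top}(j)\setminus\mathsf{top}(h)$ has at most one element, for every $j\in T$.*

*Proof.* Suppose that it has at least two. By the choice of $h$, so does $\mathsf{top}(h)\setminus\mathsf{top}(j)$. We have $\gamma_j>\gamma_h$ on the first set and $\gamma_h>\gamma_j$ on the second, so the two goals cross. ∎

Algorithm 2 uses Lemma 6 to satisfy all the contributors at the same time. Every player other than the leader is put in charge of at most one resource.

**Algorithm 2.** *One round of best responses from a profile $P$ that is not settled. The round is interrupted as soon as an assignment sets a choice to $0$.*

```
1  T := the set of contributors in P;  h := a leader of T
2  for each i in T:  P_i := β_i(P)
3  while out(P)(r) < Γ_T(r) for some resource r:
4      if r is in top(h):  i := h
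5      else:               i := a player of T with r in top(i)
6      P_i := β_i(P)
```

**Theorem 2.** *Let $G$ be a game in which no two endowed players have crossing goals. From every profile, a best-response path with $O(\|G\|^2)$ moves leads to a Nash equilibrium. Such a path can be found in polynomial time.*

*Proof.* We run rounds of Algorithm 2 until the profile is settled, and then apply Lemma 4. Assignments that change nothing are left out of the path.

*Each round is short.* By Lemma 6, a player $j\ne h$ is selected at line 5 for only one resource $r$. When he is selected,
$$P_j(r)\le\mathsf{out}(P)(r)<\Gamma_T(r)=\gamma_j(r).$$
Unless the round is interrupted, his response is successful, so it strictly increases $P_j(r)$. No other player's move affects $P_j(r)$. Hence $j$ is selected at most $\gamma_j(r)$ times.

After a successful response by $h$, the outcome is at least $\Gamma_T$ on $\mathsf{top}(h)$. So $h$ is never selected twice in a row. A round therefore makes at most $n+2\sum_j|\gamma_j|+1$ assignments.

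*Each round makes progress.* An interrupted round reduces the number of contributors. Consider a round that is not interrupted. All its responses are successful, so each player of $T$ is content just after his last assignment. The final outcome is safe and at least $\Gamma_T$, so the final profile is good for all of $T$. By Lemma 5, either the $T$-ceiling has strictly decreased during the round, or the final profile is settled.

*There are few rounds.* The set $T$ of contributors never grows. By Lemma 5.1 and monotonicity in $T$, the ceiling of the current set of contributors never increases. By (1), the sum of its entries is at most $\sum_i(|\epsilon_i|+|\gamma_i|)$. There are thus $O(\|G\|)$ rounds, of $O(\|G\|)$ assignments each. Every assignment is computable in polynomial time by Lemma 1. ∎

Crossing requires four resource types, and it requires both goals to involve at least two types.

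**Corollary 2.** *A game is weakly acyclic under best responses if it has at most three resource types. The same holds, for any number of resource types, if at most one endowed player wants more than one type.*

### 4.3 Crossing goals

We now extend Example 1 to an arbitrary pair of crossing goals. We need a group of dummies who raise the demand to a prescribed amount as soon as the pool contains a small vector $\kappa$.

**Lemma 7.** *Let $m\ge1$, and let $\kappa,W$ be vectors with $m\kappa\le W\le2^{m-1}\kappa$. There are vectors $u_1=\kappa,u_2,\dots,u_m$, with sum $W$, such that $\kappa\le u_j\le u_1+\dots+u_{j-1}$ for every $j\ge2$.*

*Proof.* Let $s_j=(2^{j-1}\kappa)\wedge(W-(m-j)\kappa)$. Then $s_1=\kappa$ and $s_m=W$. Both terms of the minimum are at least $\kappa$. When $j$ increases by one, each term increases by at least $\kappa$ and at most doubles. Hence $s_{j-1}+\kappa\le s_j\le2s_{j-1}$. Take $u_j=s_j-s_{j-1}$. ∎

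**Proposition 3.** *Let $\gamma_0$ and $\gamma_1$ be crossing goals over $Res$. There is a game over $Res$ whose only two endowed players have these goals, and which has a trap of four profiles.*

*Proof.* We use *phases* $t\in\mathbb Z_4$. The endowed players are $0$ and $1$, and an index that denotes a player is read modulo 2. Since the goals cross, there are distinct resources $c_0,\dots,c_3$ with $\gamma_t(c_t)<\gamma_{t+1}(c_t)$ for every $t$. We call them the *clock* resources. Let $\mu_t=\gamma_t(c_t)$.

Let $K$ be the largest entry of $\gamma_0\vee\gamma_1$. Choose $m$ with $2^{m-1}\ge2(m+1)K$, and let $L=(m+1)K$.

*The endowed players.* Define vectors $b_0$ and $b_1$ as follows. On the clock, $b_0(c_t)=\mu_t$ and $b_1(c_t)=0$. For any other resource $r$, let $i$ be a player who wants at least as much of $r$ as the other, and set $b_i(r)=\gamma_i(r)$ and $b_{1-i}(r)=0$. Let
$$p^t=b_t+L(c_{t+2}+c_{t+3}),\qquad y^t=p^{t-1}+p^t=b_0+b_1+L(c_{t+1}+2c_{t+2}+c_{t+3}).$$
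The endowment of player $t$ is $p^t\vee p^{t+2}$.

*The dummies.* Let $\kappa^t=\sum_{s\ne t}(\mu_s+1)c_s$. Let $W^t$ equal $y^t-\gamma_t$ on the clock and $0$ elsewhere. Both vectors are supported on $c_{t+1},c_{t+2},c_{t+3}$. There, the entries of $\kappa^t$ lie between $1$ and $K$, and those of $W^t$ lie between $L-K$ and $2L$. Hence $m\kappa^t\le W^t\le2^{m-1}\kappa^t$. We add $m$ dummies *of phase $t$*, with the goals $u_1,\dots,u_m$ given by Lemma 7.

We claim that $\mathsf{cl}_t(p^{t-1})=y^t$.

First, $y^t(c_t)=\mu_t$. Player $t+1$ and the dummies of the other phases all want more than this amount of $c_t$. So $\mathsf{dem}(y^t)\le\gamma_t+W^t\le y^t$. Thus $y^t$ is safe, satisfies player $t$, and is at least $p^{t-1}$.

Conversely, let $z\ge p^{t-1}\vee\gamma_t$ be safe. We have $z\ge\kappa^t$, because $\gamma_t$ supplies enough of $c_{t+1}$ and $c_{t+3}$, and $p^{t-1}$ supplies enough of $c_{t+2}$. So $z$ satisfies the first dummy of phase $t$. If it satisfies the first $j-1$ of them, then safety gives $z\ge u_1+\dots+u_{j-1}\ge u_j$. Hence $z$ satisfies them all, and $z\ge\gamma_t+W^t$. On the clock, this vector equals $y^t$. Off the clock, $p^{t-1}\vee\gamma_t$ and $y^t$ both equal $\gamma_0\vee\gamma_1$. So $z\ge y^t$, which proves the claim.

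Let $Q^t$ be the profile where player $t$ plays $p^t$ and the other endowed player plays $p^{t-1}$. By the claim, player $t$ is content in $Q^t$, and the other's best response is $p^{t+1}\neq p^{t-1}$. The only best-response move from $Q^t$ thus leads to $Q^{t+1}$, and the four profiles form a trap. ∎

Theorem 2 and Proposition 3 together give the characterization. The goals of the dummies are unrestricted in this statement.

**Theorem 3.** *Let $\mathcal G$ be a set of goals over $Res$. The following are equivalent.*

1. *Every game over $Res$ whose endowed players have their goals in $\mathcal G$ is weakly acyclic under best responses.*
2. *No two goals of $\mathcal G$ cross.*

*In particular, all the games over $Res$ are weakly acyclic under best responses iff $|Res|\le3$.*

## 5 Best responses and complexity

A game with crossing goals may or may not have a trap. We show that it is hard to tell which. We consider three problems.

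> **EQUILIBRIUM REACHABILITY (REACH)**
> **(in)** A game $G$ and a profile $P$.
> **(out)** Does a best-response path lead from $P$ to a Nash equilibrium?

> **ABSENCE OF TRAPS (NOTRAP)**
> **(in)** A game $G$.
> **(out)** Is $G$ weakly acyclic under best responses?

> **ABSENCE OF CYCLES (NOCYCLE)**
> **(in)** A game $G$.
> **(out)** Is $G$ free of best-response cycles?

The idea is to use a trap like that of Example 1 as a clock. At each move, the dummies who become satisfied evaluate a Boolean circuit, and the mover's contribution records the result.

### 5.1 Looped circuits

A *looped circuit* has gates $1,\dots,\ell$, with $\ell\ge2$, which are evaluated in successive passes. Gate $k$ has at most three distinct *sources*. A source is either a gate $k'<k$ of the current pass, or any gate of the previous pass. For $k\geq2$, we require gate $k-1$ of the current pass to be a source of gate $k$. We also require gate $\ell$ of the previous pass to be a source of gate 1.

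Each gate has a *table*, which is a partial Boolean function of its sources. A *row* is an assignment of the sources on which the table is defined, together with the resulting value.

The circuit defines a partial map $F$ on $\{0,1\}^\ell$. If the previous pass had values $w$, the current pass has values $F(w)$. This is undefined when some gate has no applicable row. The orbit of $w$ is *infinite* when all the iterates $F^j(w)$ are defined.

The next lemma uses a standard restart counter, as in [7].

**Lemma 8.** *Let $\mathcal L$ be a language in PSPACE. From a word $a$, one can compute in polynomial time a looped circuit and a vector $w^0$ such that: if $a\in\mathcal L$, no orbit is infinite; if $a\notin\mathcal L$, the orbit of $w^0$ is infinite.*

*Proof.* Take a deterministic polynomial-space machine for $\mathcal L$ that halts on $a$ in fewer than $2^q$ steps, with $q$ polynomial in the length of $a$. Code its configurations by bit strings of a fixed polynomial length. Let $\mathsf{next}$ be its transition map, computed by a polynomial-size circuit. It fixes halting configurations and is arbitrary on ill-formed strings.

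Designated gates hold a string $\sigma$ and a $q$-bit counter $j$. A pass replaces $(\sigma,j)$ with $(\mathsf{next}(\sigma),j+1)$ if $j<2^q-1$, and with $(\sigma_{\mathrm{init}},0)$ otherwise. One further gate is undefined exactly when the old $\sigma$ is accepting. All the other tables are total. Two sources per gate suffice for this computation, and the required source can be added and ignored. Let $w^0$ hold $(\sigma_{\mathrm{init}},0)$.

Every infinite orbit passes through $(\sigma_{\mathrm{init}},0)$ and then follows the whole run on $a$. If the machine accepts, there is thus no infinite orbit. If it rejects, the orbit of $w^0$ repeats this run forever. ∎

### 5.2 The game of a looped circuit

Given a looped circuit with map $F$, we build a game $G^F$ in polynomial time. As before, phases $t$ are read modulo 4, and the endowed players $0$ and $1$ modulo 2.

- There are four clock resources $c_t$.
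- For each phase $t$, *bank $t$* consists of resources $v(t,k,b)$, for $1\le k\le\ell$ and $b\in\{0,1\}$. Let $V$ contain one unit of each resource of each bank.
- Player $t$ has the goal $\gamma_t=c_{t+1}+c_{t+3}+V$.
- Consider a phase $t$ and a row of gate $k$ with value $b$. The *conclusion* of the row is $v(t,k,b)$. Each source $k'$, assigned the bit $b'$ by the row, gives a *premise*. This is $v(t,k',b')$ for a source in the current pass, and $v(t-1,k',b')$ for a source in the previous pass. We add two dummies of phase $t$ for this row, each with the goal
$$\kappa_t+\text{the conclusion}+2\cdot(\text{the sum of the premises}),\qquad\text{where }\kappa_t=2c_{t+1}+4c_{t+2}+c_{t+3}.$$
- Player $t$ owns $2\ell+1$ units of each of $c_{t+1}$ and $c_{t+3}$. He owns $\sum_{i\in N}|\gamma_i|$ units of every other resource.

**Fact 2.** *A vector from which $c_t$ is absent can satisfy only player $t$ and dummies of phase $t$.*

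Given a vector $x$ and a phase $t$, we define the rows that *fire* by induction on the gates. A row fires if $x\ge2$ on each of its premises in bank $t-1$, and each of its premises in bank $t$ is the conclusion of a firing row.

**Lemma 9.** *Suppose that $x(c_t)=0$, that $x\le1$ on bank $t$, and that $y=\mathsf{cl}_t(x)\ge\kappa_t$. Let $p=y-x$, and let $f$ be the number of firing rows. Then:*

1. *On the clock, $y$ equals $x\vee\big((4f+1)c_{t+1}+8f\,c_{t+2}+(2f+1)c_{t+3}\big)$.*
2. *A resource $v$ of bank $t$ has $p(v)\ge2$ iff it is the conclusion of a firing row.*
3. *$p\le1$ on bank $t+1$.*

*Proof.* Let $\Delta$ be the sum of $\gamma_t$ and of the goals of the $2f$ dummies of phase $t$ whose rows fire. On bank $t$, we have $\Delta\ge3$ at the conclusions of firing rows, and $\Delta=1$ elsewhere. On bank $t-1$, we have $\Delta\ge2$ only where $x\ge2$. On bank $t+1$, we have $\Delta=1$. The three items therefore follow once we show that $y=x\vee\Delta$.

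Let $z=x\vee\Delta$. By Fact 2, $z$ can satisfy only player $t$ and dummies of phase $t$. If it satisfies such a dummy, then $z\geq2$ on all the premises of his row. By the description of $\Delta$, this row fires. Hence $\mathsf{dem}(z)\le\Delta\le z$, and so $y\le z$.

Conversely, we show by induction on the gates that $y$ satisfies the phase-$t$ dummies of every firing row. The vector $y$ contains $\kappa_t$ by assumption. It contains the conclusion because $y\ge V$. It contains two units of each premise in bank $t-1$ because $y\ge x$. A premise in bank $t$ is the conclusion of a firing row of an earlier gate. The two dummies of that row are satisfied, so the safe vector $y$ contains two units of this premise as well. Thus $y\ge x\vee \mathsf{dem}(y)\ge z$. ∎

**Lemma 10.** *Given $w^0$, one can compute in polynomial time a profile $P^0$ of $G^F$ with the following property. If the orbit of $w^0$ is infinite, then no best-response path leads from $P^0$ to a Nash equilibrium.*

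*Proof.* Say that $x$ *codes $w$ at phase $t$* if

- $x$ equals $(6\ell-1)c_{t+1}+(2\ell+1)c_{t+2}$ on the clock;
- $x\le1$ on bank $t$;
- the resources of bank $t-1$ where $x\ge2$ are exactly the $v(t-1,k,w_k)$.

Suppose that $x$ codes $w$ at phase $t$ and that $F(w)$ is defined. Exactly one row of each gate $k$ fires, and its value is $F(w)_k$. Since $\ell\ge2$, we have $x\vee\gamma_t\ge\kappa_t$, so Lemma 9 applies with $f=\ell$. As $4\ell+1\le6\ell-1$, the vector $p=\mathsf{cl}_t(x)-x$ equals
$$(6\ell-1)c_{t+2}+(2\ell+1)c_{t+3}$$
on the clock. By items 2 and 3 of Lemma 9, $p$ codes $F(w)$ at phase $t+1$.

Player $t$ can afford $p$. Indeed, it respects his limits on $c_{t+1}$ and $c_{t+3}$, and by (1) no entry of it exceeds $\sum_i|\gamma_i|$. So $p$ is his best response to $x$.

In $P^0$, let player 1 play $(6\ell-1)c_1+(2\ell+1)c_2+2\sum_kv(3,k,w^0_k)$. This choice is within his endowment and codes $w^0$ at phase 0. Let player 0 play his best response to it.

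If the orbit of $w^0$ is infinite, the successive best responses code its successive elements. At each stage, the player who responded last is content. The other must change his choice, since codes at phases $t$ and $t+2$ differ on the clock. So exactly one best-response move is available at every stage. ∎

For the converse we must consider all profiles, including those that code nothing.

**Lemma 11.** *If $G^F$ has a best-response cycle, then $F$ has an infinite orbit.*

*Proof.* Repeat the cycle forever in both directions, and let $p^s$ be the choice made at time $s\in\mathbb Z$. No player moves twice in a row, so the two endowed players alternate. The outcome after move $s$ is $y^s=p^{s-1}+p^s$.

If $p^s=0$, the profile after move $s+1$ would be settled, contradicting Lemma 4. So all the moves are successful. By Corollary 1, $y^s$ does not satisfy the endowed player who did not move at time $s$. Since $y^s\ge V$, we obtain:

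$(\star)$ one of the two clock resources wanted by that player is absent from $y^s$.

*Step 1: the clock turns forward.* Suppose that $c_t$ is absent from $y^s$. The mover at time $s$ is then player $t$, and the next mover wants $c_t$ and $c_{t+2}$.

Since $p^s(c_t)=0$, we have $p^{s+1}(c_t)>0$. So $c_t$ is present in $y^{s+2}$, and by $(\star)$, $c_{t+2}$ is absent from $y^{s+2}$. Thus $p^{s+1}(c_{t+2})=0$, which forces $p^s(c_{t+2})>0$. By (1), some player satisfied by $y^s$ wants $c_{t+2}$. By Fact 2, he is a dummy of phase $t$. In particular, $y^s\ge\kappa_t$.

By $(\star)$, either $c_{t-1}$ or $c_{t+1}$ is absent from $y^{s-1}$. Suppose that $c_{t+1}$ is. Then $p^{s-1}\vee\gamma_t$ contains no $c_t$ and only one $c_{t+1}$, so it satisfies only player $t$. It is therefore safe and equal to $y^s$, contradicting $y^s\ge\kappa_t$. Hence $c_{t-1}$ is absent from $y^{s-1}$.

We apply this argument backwards in time and use periodicity. After shifting the origin of time, we have for every $s$:
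$$y^s(c_s)=0,\qquad y^s\ge\kappa_s,\qquad p^s(c_{s+2})>0 .$$

*Step 2: every gate has a firing row.* By (1), $p^{s-1}\le \mathsf{dem}(y^{s-1})$. By Fact 2, the right-hand side equals 1 on bank $s$, because the dummies of phase $s-1$ want nothing from this bank. Also $p^{s-1}(c_s)=0$. So Lemma 9 applies at phase $s$ to $x=p^{s-1}$. Let $f_s$ be the number of firing rows. Since $p^s(c_{s+2})>0$, Lemma 9.1 gives $f_s\ge1$.

We now use the required sources. If a row of gate $k\ge2$ fires at some time, then a row of gate $k-1$ fires at the same time. If a row of gate 1 fires at time $s+1$, then by Lemma 9.2 a row of gate $\ell$ fires at time $s$. Since $f_{s+1}\ge1$, every gate has a firing row at time $s$.

*Step 3: no gate has two.* The resource $c_{s+3}=c_{s-1}$ is absent from $p^{s-1}$. By Lemma 9.1, $p^s(c_{s+3})=2f_s+1$. The mover owns only $2\ell+1$ units of this resource, so $f_s\le\ell$.

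Exactly one row of each gate thus fires at each time $s$. Let $\omega^s\in\{0,1\}^\ell$ list the values of these rows. By Lemma 9.2 and the definition of firing, $\omega^{s+1}=F(\omega^s)$ for every $s$. ∎

**Theorem 4.** *The problems REACH, NOTRAP and NOCYCLE are PSPACE-complete. They remain so for games with only two endowed players, the numbers of dummies and of resource types being unbounded.*

*Proof.* Profiles have polynomial size, and best responses are computable in polynomial time. By Savitch's theorem that NPSPACE equals PSPACE [9], we can decide in polynomial space whether a best-response path joins two given profiles. Enumerating profiles gives membership for all three problems.

For hardness, apply Lemma 8 to a PSPACE-complete language $\mathcal L$ and a word $a$, and build $G^F$ and $P^0$. If $a\in\mathcal L$, then $G^F$ has no best-response cycle, by Lemma 11. Every maximal best-response path then ends in an equilibrium, and all three answers are positive. If $a\notin\mathcal L$, no equilibrium is reachable from $P^0$, by Lemma 10. There is then a trap, hence a cycle, and all three answers are negative. ∎

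## 6 Conclusions

We have determined which goals allow best responses to be trapped when endowments are atomic and the players are public contention-averse. Table 1 gives the resulting classification by number of resource types. In these games an equilibrium can be computed in polynomial time [10], and it can be reached from any profile by $O(n^2)$ profitable deviations. Yet it is PSPACE-complete to decide whether players who always respond optimally can reach one.

| Resource types | No improvement cycle | No best-response cycle | Weakly acyclic under best responses | Weakly acyclic |
|---|---|---|---|---|
| 1 | no (Prop. 1) | yes (Prop. 2) | yes (Prop. 2) | yes (Th. 1) |
| 2 or 3 | no ([10]) | no ([10]) | yes (Th. 2) | yes (Th. 1) |
| 4 or more | no ([10]) | no ([10]) | no (Prop. 3) | yes (Th. 1) |

*Table 1: Whether a property holds in all RCGBARs with public contention-averse preferences and the given number of resource types.*

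**Related work.** The closest work is [10]. The model, the procedure behind Lemmas 1 and 2, convergence from the empty profile, and the cycle with two resource types all come from there. Algorithm 1 uses the minimal profitable deviations of [10], and adds the rule that current contributors move first.

Potential games were introduced by Monderer and Shapley [8], and weak acyclicity goes back to Young [11]. Our question follows the one Milchtaich [5] answered for congestion games with player-specific payoffs. In those games best responses can cycle, but they can always reach an equilibrium. Small examples separating the two kinds of weak acyclicity are known [2]. Here the separation appears within one class of games, at an exact number of resource types.

General sufficient conditions for weak acyclicity under best responses include uniqueness of the equilibrium in every subgame [2], and solvability by iterated elimination of never-best responses (see [1, 6]). Neither yields Theorem 2. Both already fail in the game of [10] where two players each own and want one unit of the same resource.

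Minimal traps are the non-singleton sink equilibria of Goemans, Mirrokni and Vetta [4]. PSPACE-hardness of questions about sink equilibria was shown by Fabrikant and Papadimitriou [3] for graphical games. Mirrokni and Skopalik [7] extended it to several other classes, including weighted and player-specific congestion games. Theorem 4 follows their plan of simulating a space-bounded computation. Its particular features are that one best response evaluates a whole circuit, and that Corollary 1 forces every cycle to follow the clock.

**Open problems and future work.** Our reduction uses an unbounded number of resource types. REACH and NOTRAP are trivial with at most three types, and we do not know their complexity for a fixed number of types that is at least four. Theorem 2 shows that randomly ordered best responses converge with probability one when the endowed players' goals do not cross. We do not know whether the expected number of moves is polynomial. Finally, our traps rely on dummies with freely chosen goals. It would be interesting to have an analogue of Theorem 3 in which the goals of all the players are restricted.

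## References

[1] K. R. Apt and S. Simon. A classification of weakly acyclic games. *Theory and Decision*, 78, 2015. arXiv:1206.0130.

[2] A. Fabrikant, A. D. Jaggard, and M. Schapira. On the structure of weakly acyclic games. *Theory of Computing Systems*, 53, 2013. arXiv:1108.2092.

[3] A. Fabrikant and C. H. Papadimitriou. The complexity of game dynamics: BGP oscillations, sink equilibria, and beyond. In *Proceedings of SODA*, 2008.

[4] M. Goemans, V. Mirrokni, and A. Vetta. Sink equilibria and convergence. In *Proceedings of FOCS*, 2005.

[5] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior*, 13(1):111–124, 1996.

[6] I. Milchtaich. Potentials and weak potentials in acyclic and weakly acyclic games. arXiv:2608.25966, 2026.

[7] V. S. Mirrokni and A. Skopalik. On the complexity of Nash dynamics and sink equilibria. In *Proceedings of EC*, 2009. arXiv:0902.0382.

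[8] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.

[9] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

[10] N. Troquard. Existence and verification of Nash equilibria in non-cooperative contribution games with resource contention. *Annals of Mathematics and Artificial Intelligence*, 92(2):317–353, 2024. We cite the revised version, arXiv:2403.20161.

[11] H. P. Young. The evolution of conventions. *Econometrica*, 61(1):57–84, 1993.
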